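# Sharp Barriers for Message Passing Networks Trained on the Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large an independent set a message passing neural network (MPNN) can find in a random $d$-regular graph on $N$ nodes when it is trained on that same graph. In units of $N\log d/d$, the optimum is about $2$ for large $d$, while a network of constant depth that is fixed in advance reaches at most about $1$. We determine what training adds. The network may consist of arbitrary Lipschitz maps of any width, chosen after seeing the graph, and its input embedding may be selected from $\exp(BN\log^2 d/d)$ candidates. We prove that 1) below a critical depth of order $\log\log N$, no such network exceeds $1+\sqrt{2B}+o_d(1)$; 2) for every $0<B\le 1/2$, random restarts of one explicit network attain this value; and 3) with a single random embedding, the attainable value jumps from at most half of the optimum to the full optimum within three layers. In particular, we obtain the exact exponential order of the number of restarts that local algorithms need to pass the half-optimality barrier of Rahman and Virág.

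## 1 Introduction

Graph neural networks are increasingly used as heuristics for combinatorial optimization (Cappart et al., 2023). A common approach lets a *message passing neural network* (MPNN) assign a number in $[0,1]$ to each node, and trains it without labels on a continuous relaxation of the objective (Karalias and Loukas, 2020). In the solver of Schuetz et al. (2022), the only training example is the graph to be solved. The inputs of such a solver are random node embeddings, which may be redrawn or trained along with the weights.

Maximum independent set on random regular graphs is a standard benchmark for these methods. Angelini and Ricci-Tersenghi (2023) reported that a simple greedy algorithm performs better on it, and Gamarnik (2023) explained the limits of the networks by their locality. That explanation treats the network as a rule chosen before the graph is drawn. We study what remains of it when the network is chosen afterwards.

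### 1.1 Locality Barriers

Let $G$ be a uniformly random $d$-regular graph on $N$ nodes, and put
$$\ell=\log d,\qquad u=\frac{N\ell}{d}.$$
The largest independent set of $G$ has size $\mathrm{ind}(G)=(2+o_d(1))u$ (Frieze and Łuczak, 1992). A *local algorithm* gives the nodes i.i.d. uniform labels, and decides whether to select a node by applying a fixed measurable rule to the labelled ball of a fixed radius around it. Gamarnik and Sudan (2017) proved that local algorithms reach at most $(1+1/\sqrt2+o_d(1))u$. Rahman and Virág (2017) improved this to the sharp value $(1+o_d(1))u$.

A fixed MPNN of constant depth with i.i.d. inputs is a local algorithm. A network trained on $G$ need not be one, since its weights and its embedding depend on the whole graph. If the embedding is unrestricted, it can simply store an optimal solution. This leaves the following problem.

> Does the barrier survive training on the instance, and up to which depth? How much information about the instance is needed to exceed it by a given factor?

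To the best of our knowledge, no sharp answer to either question was known.

### 1.2 Main Contribution

We answer both questions for large $d$. Below a critical depth, training the weights does not move the barrier, however many weights there are. Training the embedding does, at an exact rate: reaching size $\beta u$, for $1<\beta<2$, takes
$$\Big(\frac{(\beta-1)^2}{2}+o_d(1)\Big)\,u\ell$$
nats of information (Theorems 2.5 and 2.6). Above the critical depth, the weights alone can encode an almost optimal solution (Theorem 2.7).

Our starting point is an idea of Maskey, Kutyniok and Levie (2024), which builds on Maskey et al. (2022). To control a network that depends on the sample, they partition the space on which the node features live, and do not cover the class of networks. This yields one event on which all Lipschitz MPNNs, of all widths, are controlled together.

Their event says that each neighborhood is equidistributed over the cells, which requires growing degrees. At bounded degree, we keep the partition and replace equidistribution by an exact symmetry. The cells induce a coloring of the nodes, and edges can be rewired within color classes without changing any color. We refine the coloring gradually and stop when it has located slightly more than $u$ nodes of the solution. At this point few candidates remain for the rest of the solution, and the rewiring shows that each is very unlikely to be independent.

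### 1.3 Related Work

**Barriers for fixed algorithms.** The results of Gamarnik and Sudan, Rahman and Virág, and Gamarnik rest on the overlap gap property. On Erdős–Rényi graphs, this method also applies to low-degree polynomials (Wein, 2022; Huang and Sellke, 2025) and to the quantum approximate optimization algorithm at small logarithmic depth (Farhi et al., 2020). In all these results the algorithm is fixed in advance. Csóka (2012) showed that access to the local statistics of the input does not help local algorithms of constant radius. Coja-Oghlan and Efthymiou (2015) showed that typical independent sets larger than $u$ cannot be extended much. Kolesnik (2022) studied the large deviations of one particular algorithm, the greedy one, on sparse Erdős–Rényi graphs.

**Rewiring and entropy.** Configuration models that preserve neighborhoods were developed by Bordenave and Caputo (2015), and for color refinement by Stamm et al. (2023). Related counting arguments underlie the $f$-invariant of Bowen (2010) and the entropy inequalities of Backhausz and Szegedy (2018). Our rewiring lemma is of this kind. The new steps are the choice of the coloring at which it is applied and the resulting bound on the success probability.

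**Expressivity with random features.** Random inputs make MPNNs much more expressive (Abboud et al., 2021; Sato et al., 2021). Gonon et al. (2026) study approximation rates, and Nerem et al. (2026) study approximation by one model across graph sizes. Theorem 2.7 concerns a different quantity, the depth needed to fit a single random graph.

## 2 MPNNs and their Training on Random Regular Graphs

Throughout, $d$ is a large fixed integer and $N\to\infty$ with $dN$ even. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Logarithms are natural. We set
$$\delta=\frac{\log \ell}{\ell},\qquad \gamma=\ell^{-2},$$
and note that $N/d=u/\ell$. The binary entropy satisfies $H(s)\le s\log(e/s)$, so $H(s)\le s\ell$ whenever $s\ge e/d$.

For a set $S$ of nodes, $e(S)$ is the number of edges with both ends in $S$. We write $\overline{\mathcal N}(S)$ for the set of nodes outside $S$ that have no neighbor in $S$.

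### 2.1 Random Graph Model

A *configuration* is a perfect matching of the *half-edges* $[N]\times[d]$, regarded as a multigraph on $[N]$. We call $i$ the *port* of the half-edge $(v,i)$, and write $\mathbb P$ for the uniform law on configurations.

Conditioned on being simple, a configuration is a uniformly random $d$-regular graph. It is simple with probability bounded away from zero (Wormald, 1999). Hence an event of vanishing $\mathbb P$-probability also has vanishing probability for the random regular graph.

**Definition 2.1.** A configuration is *expanding* if the following hold.

- **(E1)** Every set $W$ of $\omega N$ nodes satisfies $e(W)\ge(1-1/\ell)\frac d2\omega^2N-\ell\,(NH(\omega)+\sqrt N)$.
- **(E2)** If $|S|=sN$ and $|\overline{\mathcal N}(S)|=\omega N$, then $ds\omega\le H(s)+H(\omega)+N^{-1/2}$.
- **(E3)** Every independent set has at most $2u$ nodes.

**Lemma 2.2.** *For large $d$ and $N$, a configuration is expanding with probability at least $1-e^{-\sqrt N/2}$. Every simple expanding configuration has the following properties.*

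1. *If $(1+1/\ell)u\le|S|\le 2u$, then $|\overline{\mathcal N}(S)|\le3\ell u$.*
2. *If $m\in[0,\gamma]^N$ and $\sum_vm_v=bu$ with $1/\ell\le b\le1$, then $\sum_{vw\in E}m_vm_w\ge\frac{b^2}{2}u\ell-2u$.*

The proof is in Appendix B.

### 2.2 Message Passing Neural Networks

All Euclidean spaces carry the supremum norm. An *embedding* is a tuple $X\in([0,1]^D)^N$.

**Definition 2.3.** An MPNN $\Theta$ of depth $T$ consists of message functions $\Phi^{(t)}$, update functions $\Psi^{(t)}$ and a readout $\Upsilon$ with values in $[0,1]$. Starting from $\mathbf f^{(0)}_v=X_v$, it computes
$$\mathbf f^{(t)}_v=\Psi^{(t)}\Big(\mathbf f_v^{(t-1)},\sum_{w\sim v}\Phi^{(t)}\big(\mathbf f_v^{(t-1)},\mathbf f_w^{(t-1)}\big)\Big),\qquad \Theta(G,X)_v=\Upsilon\big(\mathbf f_v^{(T)}\big).$$
The class $\mathrm{Lip}_{L,T}$ consists of all MPNNs of depth $T$ in which these maps are $L$-Lipschitz. The hidden dimensions are unrestricted.

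On a regular graph, mean aggregation is the special case in which $\Phi^{(t)}$ is divided by $d$.

### 2.3 Training Setting

An output $p\in[0,1]^N$ is scored by the usual relaxation
$$\mathrm{val}(p)=\sum_vp_v-\sum_{vw\in E}p_vp_w .$$
The indicator of an independent set $I$ has value $|I|$. Conversely, in a simple graph, select each node $v$ independently with probability $p_v$ and delete one end of every selected edge. This gives an independent set of expected size at least $\mathrm{val}(p)$, so $\mathrm{val}(p)\le\mathrm{ind}(G)$. A larger edge penalty only lowers the value. The partial derivatives of $\mathrm{val}$ lie in $[1-d,1]$, and therefore
$$|\mathrm{val}(p)-\mathrm{val}(p')|\le d\,\|p-p'\|_1.\tag{1}$$

**Definition 2.4.** Let $r=\big(d^2L(dL^2)^T\big)^{-1}$. A family $\mathcal X$ of embeddings has *capacity at most $B$* if it is covered by at most $\exp(Bu\ell)$ balls of radius $r$ in $([0,1]^D)^N$. The *trained value* is
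$$\mathrm{OPT}_{L,T}(G,\mathcal X)=\sup_{X\in\mathcal X}\ \sup_{\Theta\in\mathrm{Lip}_{L,T}}\mathrm{val}\big(\Theta(G,X)\big).$$

The family $\mathcal X$ is deterministic or independent of $G$. Both suprema are taken after $G$ is drawn, so they dominate every training procedure, regardless of its running time.

For example, a frozen random embedding has capacity $0$, and $R$ random restarts have capacity at most $\log R/(u\ell)$. An embedding that is generated in any fixed way from $P$ trainable bits has capacity at most $P\log2/(u\ell)$.

### 2.4 The Main Results

In the following statements, $G$ is a uniformly random simple $d$-regular graph.

**Theorem 2.5.** *There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and $B\ge0$. Let $T,L,D\ge1$, which may depend on $N$, satisfy*
$$32\,D\,T\,(d-1)^{T+1}\log(dL)\le\log N.\tag{2}$$
*If $\mathcal X$ has capacity at most $B$, then w.h.p.*
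$$\mathrm{OPT}_{L,T}(G,\mathcal X)\le\big(1+\sqrt{2B}+5\sqrt\delta\big)\,u .$$

The dependence on $B$ is exact.

**Theorem 2.6.** *Let $0<B\le1/2$ and $\varepsilon>0$. There is $T=T(B,\varepsilon)$ such that for all large $d$, some network $\Theta\in\mathrm{Lip}_{d^3,T}$ of width two, independent of $N$ and $G$, has the following property. If $\mathcal X$ consists of $\lfloor\exp(Bu\ell)\rfloor$ independent uniform points of $[0,1]^N$, then w.h.p.*
$$\max_{X\in\mathcal X}\mathrm{val}\big(\Theta(G,X)\big)\ge\big(1+\sqrt{2B}-\varepsilon\big)\,u .$$

The range of depths is also sharp. Define
$$T^*=\log_{d-1}\frac{\log N}{\log\log N}.$$

**Theorem 2.7.** *Fix $D\ge1$ and $L>1$, and let $d$ be large in terms of $D$ and $L$. Let $X$ be one uniformly random embedding. Then the following hold w.h.p.*

1. *If $1\le T\le T^*-2$, then $\mathrm{OPT}_{L,T}(G,\{X\})\le(1+5\sqrt\delta)u$.*
2. *If $T\ge T^*+1$, then $\mathrm{OPT}_{L,T}(G,\{X\})\ge\mathrm{ind}(G)-o(N)$.*

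Our method also applies to local algorithms, with no continuity assumption.

**Corollary 2.8.** *Let $d\ge d_0$ and $B\ge0$. For every local algorithm, w.h.p. the largest independent set found in $\lfloor\exp(Bu\ell)\rfloor$ independent runs on $G$ has size at most $(1+\sqrt{2B}+5\sqrt\delta)u$.*

For $B=0$, this is the theorem of Rahman and Virág on regular graphs, with an explicit error term. For $0<B\le1/2$, Theorem 2.6 shows that it is sharp. The network in that theorem is a greedy algorithm that works in rounds. Thus, to leading order, no local algorithm makes better use of restarts than a greedy one.

Section 3 reduces all trained networks to functions of finitely many colors. Section 4 bounds the probability that any such function succeeds, and proves Theorem 2.5 and Corollary 2.8. Section 5 proves Theorems 2.6 and 2.7.

## 3 Uniform Reduction of MPNNs to Rigid Colorings

Let $x\in[q]^N$ be a labelling of the nodes. The *views* of a node (Yamashita and Kameda, 1996) are defined recursively. The view $c_{-1}(v)$ is a constant, and $c_0(v)=x_v$. For $t\ge0$, the view $c_{t+1}(v)$ consists of $c_t(v)$ and, for each port $i$, the pair $(i',c_t(v'))$, where $(v',i')$ is the partner of $(v,i)$.

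The view $c_t(v)$ carries the same information as the tree of non-backtracking walks of length at most $t$ from $v$, with its labels and ports. This tree has at most $2(d-1)^t$ nodes. Hence
$$c_t\text{ takes at most }(qd)^{2(d-1)^t}\text{ values.}\tag{3}$$
We call $p\in[0,1]^N$ *$T$-local for $(G,x)$* if $p_v$ depends only on $c_T(v)$. The function that maps views to outputs may itself depend on $G$.

**Lemma 3.1.** *Assume (2), and let $\mathcal X$ have capacity at most $B$. There are an integer $q$ with*
$$4(d-1)^{T+1}\log(qd^3)\le\log N\tag{4}$$
*and a set $\mathcal Y\subset[q]^N$ of at most $\exp(Bu\ell)$ labellings with the following property. For all $G$, $X\in\mathcal X$ and $\Theta\in\mathrm{Lip}_{L,T}$, there are $x\in\mathcal Y$ and a vector $p$ that is $T$-local for $(G,x)$ and satisfies*
$$\mathrm{val}(p)\ge\mathrm{val}(\Theta(G,X))-2u/\ell.$$

*Proof.* Partition $[0,1]^D$ into $q=\lceil1/r\rceil^D$ cubes of side at most $r$. Then $\log(qd^3)\le8DT\log(dL)$, so (2) implies (4). For the center of each ball in Definition 2.4, record the cube of every node. These labellings form $\mathcal Y$.

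Every $X\in\mathcal X$ is within $2r$ of the embedding $\bar X$ given by the midpoints of the cubes of some $x\in\mathcal Y$. Let $p=\Theta(G,\bar X)$. By induction, the feature of $v$ at layer $t$ depends only on $c_t(v)$, so $p$ is $T$-local.

Each layer multiplies the supremum distance between two signals by at most $dL^2$, and the readout multiplies it by at most $L$. Thus $\|p-\Theta(G,X)\|_\infty\le2/d^2$, and (1) finishes the proof. ∎

We next describe the symmetry. A tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $[N]$ acts on half-edges by $(v,i)\mapsto(\pi_i(v),i)$. It maps a configuration $G$ to a configuration $\pi G$. Since different ports are permuted differently, $\pi G$ is in general not isomorphic to $G$. We say that $\pi$ *preserves* a node coloring if every $\pi_i$ maps each color class to itself.

**Definition 3.2.** A rule that assigns a node coloring $c^G$ to every configuration $G$ is *rigid* if $c^{\pi G}=c^G$ whenever $\pi$ preserves $c^G$.

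To pass from one view to the next in small steps, we fix a vector $z\in[d^2]^N$ and call its level sets *blocks*. For $t\ge-1$ and $0\le j\le d^2$, let
$$c_{t,j}(v)=\begin{cases}(z_v,c_{t+1}(v)),&z_v\le j,\\ (z_v,c_t(v)),&z_v>j.\end{cases}\tag{5}$$

**Lemma 3.3.** *For fixed $x$ and $z$, every rule $c_{t,j}$ is rigid.*

*Proof.* For $t=-1$, the coloring does not depend on $G$. Let $t\ge0$, and let $\pi$ preserve $c^G_{t,j}$. The views $c_0$ agree in $G$ and $\pi G$. Suppose that the views $c_s$ agree for some $s\le t$. Let $v$ be any node if $s<t$, and any node with $z_v\le j$ if $s=t$. It suffices to show that $c_{s+1}(v)$ is the same in $G$ and $\pi G$.

Fix a port $i$ and let $w=\pi_i^{-1}(v)$. Since $w$ has the color of $v$, we have $c^G_{s+1}(w)=c^G_{s+1}(v)$. So the partners of $(v,i)$ and $(w,i)$ in $G$ have the form $(v',i')$ and $(w',i')$, with $c^G_s(v')=c^G_s(w')$.

The partner of $(v,i)$ in $\pi G$ is $(\pi_{i'}(w'),i')$. The node $\pi_{i'}(w')$ has the color of $w'$, so
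$$c_s^{\pi G}(\pi_{i'}(w'))=c_s^{G}(\pi_{i'}(w'))=c^G_s(w')=c^G_s(v').$$
Thus $v$ sees the same pair at port $i$ in both configurations. ∎

## 4 Barrier Analysis of Trained MPNNs

Consider a coloring and an independent set $I$. The *located part* of $I$ consists of its nodes that lie in color classes in which $I$ has density greater than $\gamma$. We call $I$ *$b$-critical* if its located part has at least $(1+1/\ell)u$ nodes and the rest of $I$ has at least $bu$ nodes.

**Lemma 4.1.** *Let $d$ and $N$ be large, let $b\ge1/\ell$, and consider a rigid rule whose colorings have at most $K$ classes. The probability that $G$ is simple, is expanding and has a $b$-critical independent set is at most*
$$2^K(N+1)^{dK}\exp\Big(-\Big(\frac{b^2}2-6\delta\Big)u\ell\Big).$$

*Proof.* Condition on the coloring $c^G=c$. Given a critical set $I$, let $V_1$ be the union of the classes in which $I$ has density greater than $\gamma$. Put $S=I\cap V_1$ and $U=I\setminus V_1$. By (E3), we have $|S|\le2u$, $|U|\le u$ and $|V_1|\le2u/\gamma$. We use twice that a set of at most $M$ elements has at most $(eM/k)^k$ subsets of size at most $k$, for $0<k\le M$.

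*Step 1: the located part.* There are at most $2^K(e\ell^2)^{2u}$ choices of $(V_1,S)$, and the list of choices depends only on $c$. Fix one of them.

*Step 2: the rest.* Condition further on the set $E_S$ of matched pairs that contain a half-edge of $S$. This determines $\overline{\mathcal N}(S)$. By Lemma 2.2(1), we may assume that $|\overline{\mathcal N}(S)|\le3\ell u$. Since $U\subset\overline{\mathcal N}(S)\setminus V_1$, there are at most $(3e\ell)^u$ choices of $U$.

Fix one of them, and let $m_v$ be the density of $U$ in the class of $v$. We need only consider sets $U$ with $bu\le|U|\le u$ and $m\le\gamma$. Note that $\sum_vm_v=|U|$, and that $m$ vanishes on $V_1$.

*Step 3: rewiring.* For a class $a$ and a port $i$, let $A_{a,i}$ be the set of half-edges in $a\times\{i\}$ that do not occur in $E_S$. Let $\Gamma$ be the product of the symmetric groups of the sets $A_{a,i}$. By rigidity, $\Gamma$ acts on the configurations with the given $c$ and $E_S$.

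Condition on the orbit of $G$. We may assume that it contains a simple expanding configuration $G_0$, since otherwise it contributes nothing. Then $G$ has the law of $\pi G_0$, with $\pi$ uniform in $\Gamma$.

The set $U$ is independent in $\pi G_0$ exactly when $R=\pi^{-1}(U\times[d])$ contains no matched pair of $G_0$. Since $U\subset\overline{\mathcal N}(S)$, no half-edge of $U$ occurs in $E_S$. The sets $R\cap A_{a,i}$ are therefore independent uniform subsets of $A_{a,i}$, of sizes $|U\cap a|$. Their densities are at least $|U\cap a|/|a|$.

By Lemma A.1, at the cost of a factor $(N+1)^{dK}$, we may instead put half-edges into $R$ independently, with these densities as probabilities. An edge $vw$ of $G_0$ with $m_vm_w>0$ has both ends outside $V_1$, so it is not in $E_S$. Both its half-edges are then selected with probability at least $m_vm_w$, independently for different edges. By Lemma 2.2(2), the conditional probability that $U$ is independent is at most
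$$(N+1)^{dK}\prod_{vw\in E(G_0)}(1-m_vm_w)\le(N+1)^{dK}\exp\Big(-\frac{b^2}2u\ell+2u\Big).$$

Finally, sum over the choices in Steps 1 and 2. For large $d$, we have $2\log(e\ell^2)+\log(3e\ell)+2\le6\log\ell=6\delta\ell$, which gives the claim. ∎

The next proposition is the central estimate. It covers all local outputs at once.

**Proposition 4.2.** *Let $d\ge d_0$, let $N$ be large in terms of $d$, and assume (4). Fix $x\in[q]^N$ and $\beta\ge1$. Let $\mathcal S$ be the event that $G$ is simple and expanding, and that some $p$ which is $T$-local for $(G,x)$ has $\mathrm{val}(p)\ge\beta u$. Then*
$$\mathbb P(\mathcal S)\le\exp\Big(-\Big(\frac{(\beta-1)^2}2-7\delta\Big)u\ell\Big).$$

*Proof.* The bound exceeds $1$ if $\beta<1+5/\ell$, and $\mathcal S$ is empty if $\beta>2$. So let $1+5/\ell\le\beta\le2$. Draw $k,z\in[d^2]^N$ uniformly, independently of each other and of $G$. For each $G\in\mathcal S$, fix a vector $p$ as in the statement.

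*Step 1: rounding.* Let $I_0=\{v:k_v\le d^2p_v\}$. Let $I$ consist of the nodes $v\in I_0$ that have no neighbor $w\in I_0$ with $k_w\le k_v$. Then $I$ is independent. Each edge inside $I_0$ removes at most one node, or two if its labels are equal. Hence
$$\mathbb E_k|I|\ge\mathrm{val}(p)-\frac N{d^2}-\frac{N}{2d}\ge\beta u-\frac Nd .$$
Since $|I|\le N$, we have $|I|\ge(\beta-2/\ell)u$ with probability at least $1/d$. Membership in $I$ depends only on the view $c_{T+1}$ computed from the labels $(x_v,k_v)$.

*Step 2: blocks.* The set $I$ does not depend on $z$, and $|I|\le2u$. By the law of large numbers, with probability at least $1/2$ over $z$, every block has at most $2N/d^2\le u/\ell$ nodes, and $I$ has density at most $3\ell/d\le\gamma$ in every block.

*Step 3: stopping.* Suppose that the events of Steps 1 and 2 occur. Run through the colorings (5) for the labels $(x_v,k_v)$, in lexicographic order of $(t,j)$, from $c_{-1,0}$ to $c_{T,d^2}$.

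The classes of the first coloring are the blocks, so the located part of $I$ is empty. In the last coloring, $I$ is a union of classes, so all of $I$ is located. Each step changes classes within at most one block, so it changes the size of the located part by at most $u/\ell$.

Stop when this size first reaches $(1+1/\ell)u$. It is then at most $(1+2/\ell)u$. At this coloring, $I$ is $b$-critical with $b=\beta-1-4/\ell\ge1/\ell$.

*Step 4: union bound.* For fixed $k$ and $z$, we have used $(T+2)(d^2+1)$ rules. They are rigid by Lemma 3.3. By (3) and (4), each has at most
$$K=d^2(qd^3)^{2(d-1)^{T+1}}\le d^2\sqrt N$$
classes. Applying Lemma 4.1 and averaging over $k$ and $z$ gives
$$\frac{\mathbb P(\mathcal S)}{2d}\le(T+2)(d^2+1)\,2^K(N+1)^{dK}\exp\Big(-\Big(\frac{b^2}2-6\delta\Big)u\ell\Big).$$
Since $T\le\log N$, the prefactors are $e^{o(N)}$, uniformly in $T$ and $q$. Moreover, $b^2/2\ge(\beta-1)^2/2-4/\ell$, and $4/\ell<\delta/2$ for large $d$. This proves the bound. ∎

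**Proof of Theorem 2.5.** Condition on $\mathcal X$, and take $\mathcal Y$ from Lemma 3.1. Let $\beta=1+\sqrt{2B}+4\sqrt\delta$, so that $(\beta-1)^2/2\ge B+8\delta$. By Proposition 4.2, the union of the events $\mathcal S$ over $x\in\mathcal Y$ has probability at most $e^{-\delta u\ell}$.

By Lemma 2.2, the random regular graph is thus w.h.p. expanding and outside this union. In that case, Lemma 3.1 gives $\mathrm{OPT}_{L,T}(G,\mathcal X)\le(\beta+2/\ell)u$. Finally, $2/\ell\le\sqrt\delta$. ∎

**Proof of Corollary 2.8.** By (E3), we may assume $B\le1/2$. Let $f$ be the rule of the algorithm, a $\{0,1\}$-valued function of the labels on the ball of radius $T$ in the $d$-regular tree. W.h.p. all but $o(N)$ nodes of $G$ have a tree as their ball of radius $T$. These nodes can be split into $C=C(d,T)$ groups such that the balls within each group are disjoint.

Let $f'$ be the conditional expectation of $f$ given the labels rounded to $q$ levels. By martingale convergence, we can fix $q$ such that $\mathbb E|f-f'|\le\xi:=e^{-2Cd^2}$. For a node $v$ whose ball is a tree, let $Y_v\in[0,1]$ be the value of $|f-f'|$ at $v$. Hölder's inequality across the groups gives
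$$\mathbb E\exp\Big(2d^2\sum_vY_v\Big)\le\big(1+\xi e^{2Cd^2}\big)^N\le e^N.$$
So $\sum_vY_v\le N/d^2$, except with probability $e^{-N}$. Since $Bu\ell<N/2$, this holds w.h.p. in all runs.

Evaluating $f'$ on the non-backtracking tree of each node gives a vector that is $T$-local for the rounded labels. By (1), its value is within $2u/\ell$ of the size of the output. Condition (4) holds for large $N$, since $q$ and $T$ are fixed. We conclude as in the preceding proof, taking for $\mathcal Y$ the rounded labellings of the runs. ∎

**Discussion and Comparison with Overlap Gap Arguments.** Combining the theorem of Rahman and Virág with concentration (Lemma A.3) bounds the success probability of one local algorithm by $\exp(-N/d^{O(T)})$. This tolerates a capacity of only $d^{-O(T)}$. The exponent in Proposition 4.2 is sharp and does not depend on the depth.

Overlap gap arguments use locality through *stability*, meaning that a small change of the graph causes a small change of the output. Stability alone cannot give a positive exponent that is independent of the stability constant, as the next result shows. A *switching* replaces two pairs of a configuration by two other pairs on the same four half-edges.

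**Proposition 4.3.** *Let $1<\beta<2$, let $d$ be large, and let $\theta>0$. There is a constant $C$ such that for all large $N$, some map $F$ from configurations to $[0,1]^N$ has the following properties. A switching changes $F$ by at most $C$ in the norm $\|\cdot\|_1$. With probability at least $e^{-\theta N}$, $F(G)$ is the indicator of an independent set of size $\lfloor\beta u\rfloor$.*

The proof is in Appendix C.

## 5 Tightness

### 5.1 The Dependence on the Capacity

We use the following second moment estimate, which is proved in Appendix C.

**Lemma 5.1.** *Fix $1<\beta<2$ and let $d$ be large. The number $Z$ of independent sets of size $\lfloor\beta u\rfloor$ satisfies*
$$\log\mathbb EZ\ge\big(\beta-\beta^2/2-o_d(1)\big)u\ell,\qquad\mathbb P(Z\ge\mathbb EZ/2)\ge N^{-O(1)}.$$

**Proof of Theorem 2.6.** Choose $\beta>1$ with $1+\sqrt{2B}-\varepsilon<\beta<1+\sqrt{2B}$. Choose an integer $J$ with $(\beta-1)^2/2+4/J\le B$, and let $T=J+1$.

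*Step 1: the network.* For $0\le j\le J$, put $a_j=d^{(j-1)/J-1}$. For large $d$, we have $3\sum_ja_j\le1/2$. Choose trapezoidal functions $g_j:\mathbb R\to[0,1]$ with disjoint supports in $[0,1]$, such that $g_j$ has support of length $3a_j$, equals $1$ on an interval of length $a_j$, and has slopes $\pm1/a_j$.

The network stores $(X_v,y_v)$ at each node. It starts from $y^{(0)}=0$ and computes
$$y^{(j+1)}_v=y_v^{(j)}+\Big(g_j(X_v)-\sum_{w\sim v}y^{(j)}_w\Big)_+,\qquad j=0,\dots,J.$$
It outputs $y^{(J+1)}$, clipped to $[0,1]$. All its maps are $d^3$-Lipschitz.

*Step 2: the probability of a given output.* Let $G$ be expanding, and let $I$ be an independent set of size $\lfloor\beta u\rfloor$. Split $I$ into sets $I_0,\dots,I_{J-1}$ of size $\lfloor u/J\rfloor$ and a remainder $I_J$. Write $I_{<j}=\bigcup_{i<j}I_i$. We claim that
$$|\overline{\mathcal N}(I_{<j})|\le e\,d^{-(j-1)/J}N,\qquad 0\le j\le J.\tag{6}$$
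Otherwise, the density $\omega$ of this set satisfies $H(\omega)\le\omega\ell(j-1)/J$. Then (E2) gives $\omega\ell/J\le\ell^2/d+o(1)$. For large $d$, this contradicts $\omega>d^{1/J-1}$.

Consider the following event for a uniform embedding $X$. For every $j$, we have $g_j(X_v)=1$ for all $v\in I_j$, and $g_j(X_v)=0$ for all $v\in\overline{\mathcal N}(I_{<j})\setminus I$.

On this event, $y^{(j)}$ is the indicator of $I_{<j}$ for every $j$. Indeed, in round $j$ the nodes of $I_j$ have no selected neighbor and are selected. Every other node has either $g_j(X_v)=0$ or a selected neighbor. So the network outputs the indicator of $I$.

We use $1-s\ge e^{-2s}$ on $[0,1/2]$ and then (6). The event has probability at least
$$\prod_ja_j^{|I_j|}\,\exp\Big(-6\sum_ja_j|\overline{\mathcal N}(I_{<j})|\Big)\ge\exp\Big(-\Big(\frac12+\frac5{2J}\Big)u\ell-6e(J+1)\frac Nd-O(1)\Big).$$

*Step 3: summing over outputs.* Let $\mathcal G$ be the set of expanding configurations with $Z\ge\mathbb EZ/2$. Lemmas 2.2 and 5.1 give $\mathbb P(\mathcal G)\ge N^{-O(1)}$.

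The events of Step 2 are disjoint for different sets $I$, and $\beta-\beta^2/2-1/2=-(\beta-1)^2/2$. Hence, for large $d$ and every $G\in\mathcal G$, one uniform embedding gives value $\lfloor\beta u\rfloor$ with probability at least
$$\exp\Big(-\Big(\frac{(\beta-1)^2}{2}+\frac3J\Big)u\ell\Big).$$
All embeddings in $\mathcal X$ fail with probability at most $\exp(-\frac12e^{u\ell/J})$. There are at most $(dN)^{dN}$ configurations. So w.h.p., $\mathcal X$ contains a successful embedding for every $G\in\mathcal G$.

*Step 4: concentration.* Fix such a family $\mathcal X$, and let $Y(G)=\max_{X\in\mathcal X}\mathrm{val}(\Theta(G,X))$. A switching affects the outputs only within distance $T$ of four nodes. It therefore changes $Y$ by at most a constant depending on $d$ and $T$. Since $Y\ge\lfloor\beta u\rfloor$ with probability at least $N^{-O(1)}$, Lemma A.3 gives $\mathbb EY\ge\beta u-N^{2/3}$. A second application gives $Y\ge\beta u-2N^{2/3}$ w.h.p. ∎

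### 5.2 The Dependence on the Depth

**Proof of Theorem 2.7.** If $T\le T^*-2$, then $T\le\log\log N/\log(d-1)$, and the left side of (2) is at most
$$\frac{32D\log(dL)}{(d-1)\log(d-1)}\log N.$$
This is at most $\log N$ for large $d$. So the first part follows from Theorem 2.5 with $B=0$.

For the second part, we may take $T=\lceil T^*+1\rceil$, since further layers can be identities. We build the network layer by layer, using $G$ and $X$.

Suppose that $\mathbf f^{(t)}$ has been defined. By Kantorovich–Rubinstein duality and Birkhoff's theorem, for every pair of nodes $v,v'$ there is a $1$-Lipschitz function $\phi_{vv'}$ with
$$\sum_{w\sim v}\phi_{vv'}(\mathbf f^{(t)}_w)-\sum_{w\sim v'}\phi_{vv'}(\mathbf f^{(t)}_{w})=\min_\tau\sum_{w\sim v}\big\|\mathbf f^{(t)}_w-\mathbf f^{(t)}_{\tau(w)}\big\|.$$
Here $\tau$ ranges over the bijections between the two neighborhoods. Set
$$\Phi^{(t+1)}(f,f')=(\phi_{vv'}(f'))_{v,v'},\qquad\Psi^{(t+1)}(f,a)=L\cdot(f,a).$$
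Both maps are $L$-Lipschitz. If $\|\mathbf f_v^{(t+1)}-\mathbf f_{v'}^{(t+1)}\|\le Ls$, then $\|\mathbf f_v^{(t)}-\mathbf f_{v'}^{(t)}\|\le s$. Moreover, every neighbor $w$ of $v$ then has a counterpart $w'\sim v'$ with $\|\mathbf f_w^{(t)}-\mathbf f_{w'}^{(t)}\|\le s$.

Call a node *good* if its ball of radius $2T$ induces a tree. These balls have $(\log N)^{O(1)}$ nodes, so w.h.p. all but $o(N)$ nodes are good. Write $\mathcal B(v)$ for the ball of radius $T$ around $v$.

Let $v$ be good, let $v'\ne v$, and suppose that $\|\mathbf f_v^{(T)}-\mathbf f_{v'}^{(T)}\|\le1$. Iterating the property above gives a graph homomorphism $\tau:\mathcal B(v)\to\mathcal B(v')$ with
$$\tau(v)=v',\qquad\|X_w-X_{\tau(w)}\|\le L^{-T}\quad\text{for all }w\in\mathcal B(v).\tag{7}$$
There are at most $d^{2(d-1)^T}$ homomorphisms with $\tau(v)=v'$. At least $(d-1)^T$ nodes of $\mathcal B(v)$ lie outside $\mathcal B(v')$, namely the nodes at depth $T$ in the branches that do not lead to $v'$. Their inputs are independent of the inputs in $\mathcal B(v')$.

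Given $G$, the probability that (7) holds for some $\tau$ is therefore at most
$$\big(2d^2L^{-T}\big)^{(d-1)^T}\le\exp\Big(-(1-o(1))\frac{(d-1)\log L}{\log(d-1)}\log N\Big)\le N^{-3}$$
for large $d$. So w.h.p., the final feature of every good node is at distance greater than $1$ from that of every other node.

Let $I$ be the set of good nodes in a maximum independent set. The readout
$$\Upsilon(f)=\max_{v\in I}\big(1-\|f-\mathbf f^{(T)}_v\|\big)_+$$
is $1$-Lipschitz, and with it the network outputs the indicator of $I$. ∎

## 6 Conclusion

We determined what training on the instance can achieve for independent sets in random regular graphs of large degree. For a fixed embedding dimension and Lipschitz bound, the weights cannot move the half-optimality barrier up to depth $T^*-2$, and they can remove it from depth $T^*+1$ on. In the shallow regime, an embedding family of capacity $B$ raises the attainable size to $\min\{1+\sqrt{2B},2\}\,u$ and no further, to leading order.

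The results have limitations. They are asymptotic in $N$ and $d$, and $T^*$ grows very slowly. The upper bound does not apply to fully trainable embeddings, for which no such bound can hold. It also excludes embeddings whose dimension grows polynomially in $N$, as in the experiments of Schuetz et al. (2022). The second part of Theorem 2.7 shows that a good network exists, and gives no efficient way to find it.

It remains open whether the same exponent holds for a fixed network beyond the range (2). It would also be interesting to apply the rewiring argument to Erdős–Rényi graphs and to random satisfiability.

## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. (2021). The surprising power of graph neural networks with random node initialization. *IJCAI*.
- Angelini, M. C. and Ricci-Tersenghi, F. (2023). Modern graph neural networks do worse than classical greedy algorithms in solving combinatorial optimization problems like maximum independent set. *Nature Machine Intelligence* 5.
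- Backhausz, Á. and Szegedy, B. (2018). On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms* 53.
- Bordenave, C. and Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. *Probability Theory and Related Fields* 163.
- Bowen, L. (2010). The ergodic theory of free group actions: entropy and the $f$-invariant. *Groups, Geometry, and Dynamics* 4.
- Cappart, Q., Chételat, D., Khalil, E. B., Lodi, A., Morris, C., and Veličković, P. (2023). Combinatorial optimization and reasoning with graph neural networks. *Journal of Machine Learning Research* 24.
- Coja-Oghlan, A. and Efthymiou, C. (2015). On independent sets in random graphs. *Random Structures & Algorithms* 47.
- Csóka, E. (2012). Local algorithms with public randomisation on sparse graphs. arXiv preprint.
- Farhi, E., Gamarnik, D., and Gutmann, S. (2020). The quantum approximate optimization algorithm needs to see the whole graph: a typical case. arXiv:2004.09002.
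- Frieze, A. M. and Łuczak, T. (1992). On the independence and chromatic numbers of random regular graphs. *Journal of Combinatorial Theory, Series B* 54.
- Gamarnik, D. (2023). Barriers for the performance of graph neural networks (GNN) in discrete random structures. *PNAS* 120.
- Gamarnik, D. and Sudan, M. (2017). Limits of local algorithms over sparse random graphs. *Annals of Probability* 45.
- Gonon, L., Meyer-Brandis, T., and Weber, N. (2026). Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.
- Huang, B. and Sellke, M. (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
- Karalias, N. and Loukas, A. (2020). Erdős goes neural: an unsupervised learning framework for combinatorial optimization on graphs. *NeurIPS*.
- Kolesnik, B. (2022). Large deviations of the greedy independent set algorithm on sparse random graphs. *Random Structures & Algorithms* 61.
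- Maskey, S., Kutyniok, G., and Levie, R. (2024). Generalization bounds for message passing networks on mixture of graphons. arXiv preprint.
- Maskey, S., Levie, R., Lee, Y., and Kutyniok, G. (2022). Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*.
- Nerem, R. R., Black, M., Vasileiou, A., Morris, C., and Wang, Y. (2026). The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- Rahman, M. and Virág, B. (2017). Local algorithms for independent sets are half-optimal. *Annals of Probability* 45.
- Sato, R., Yamada, M., and Kashima, H. (2021). Random features strengthen graph neural networks. *SIAM International Conference on Data Mining*.
- Schuetz, M. J. A., Brubaker, J. K., and Katzgraber, H. G. (2022). Combinatorial optimization with physics-inspired graph neural networks. *Nature Machine Intelligence* 4.
- Stamm, F. I., Scholkemper, M., Strohmaier, M., and Schaub, M. T. (2023). Neighborhood structure configuration models. *The Web Conference*.
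- Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
- Wormald, N. C. (1999). Models of random regular graphs. *Surveys in Combinatorics*.
- Yamashita, M. and Kameda, T. (1996). Computing on anonymous networks, Part I. *IEEE Transactions on Parallel and Distributed Systems* 7.

## Appendix A: Standard Tools

This appendix collects three standard facts. Appendix B proves Lemma 2.2, and Appendix C proves Lemma 5.1 and Proposition 4.3.

**Lemma A.1.** *Let $Y$ be a uniform coloring of $M$ items with prescribed color counts $Ms_1,\dots,Ms_k$. Let $Y'$ color the items independently with probabilities $s_1,\dots,s_k$. Then $\mathbb EF(Y)\le(M+1)^{k-1}\mathbb EF(Y')$ for every $F\ge0$.*

*Proof.* Conditioned on having the prescribed counts, $Y'$ has the law of $Y$. These counts are a most likely value of the multinomial distribution, which has at most $(M+1)^{k-1}$ values. ∎

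For a node coloring, the *node law* $\mu$ is the distribution of the color of a uniform node. The *edge law* $\nu$ is the distribution of the pair of colors on a uniform directed edge. We write $H(\mu)$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

**Lemma A.2** (see Backhausz and Szegedy, 2018). *Fix a finite set of colors, and let $(\mu,\nu)$ be realized by some colored configuration on $N$ nodes. The expected number of colorings with these laws is*
$$\exp\Big(N\Big[H(\mu)-\frac d2\,\mathrm{KL}(\nu\,\|\,\mu\otimes\mu)\Big]+O(\log N)\Big).$$

**Lemma A.3** (Wormald, 1999, Theorem 2.19). *If a function $Y$ of the configuration changes by at most $C$ under every switching, then $\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp(-t^2/(dNC^2))$.*

## Appendix B: Expansion

**Proof of Lemma 2.2.** Fix a coloring of the half-edges. The edge counts between colors under a uniform matching have the same law as under a fixed matching with uniformly permuted colors. So Lemma A.1 applies with $M=dN$.

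For (E1), fix $W$ of density $\omega$ and let $t=1/\ell$. Since $1-e^{-t}\ge t(1-t)$,
$$\mathbb Ee^{-te(W)}\le(dN+1)\big(1-(1-e^{-t})\omega^2\big)^{dN/2}\le(dN+1)e^{-t(1-t)d\omega^2N/2}.$$
By Markov's inequality, $W$ violates (E1) with probability at most $(dN+1)e^{-NH(\omega)-\sqrt N}$. There are at most $e^{NH(\omega)}$ sets of this size.

For (E2), two fixed disjoint sets of densities $s$ and $\omega$ have no edge between them with probability at most
$$(dN+1)^2(1-2s\omega)^{dN/2}\le(dN+1)^2e^{-ds\omega N}.$$
There are at most $e^{N(H(s)+H(\omega))}$ such pairs. Summing over the sizes, (E1) or (E2) fails with probability at most $N^{O(1)}e^{-\sqrt N}$.

For (E3), let $\omega N=\lfloor2u\rfloor+1$. Then $d\omega/2\ge\ell$ and $H(\omega)\le\omega(\ell-1)$. The expected number of independent sets of this size is at most
$$(dN+1)e^{N(H(\omega)-d\omega^2/2)}\le(dN+1)e^{-\omega N}.$$
This proves the probability bound.

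For property 1, let $s$ and $\omega$ be the densities of $S$ and $\overline{\mathcal N}(S)$, and suppose that $\omega>3\ell^2/d$. Then $ds\ge\ell+1$, $H(s)\le2\ell^2/d$ and $H(\omega)\le\omega\ell$. So (E2) gives $\omega\le2\ell^2/d+N^{-1/2}$, a contradiction for large $N$.

For property 2, form a random set $W$ by including each node $v$ independently with probability $m_v/\gamma$. Its mean density is $\bar\omega=b\ell^3/d\ge e/d$. Since the graph is simple, $\mathbb Ee(W)=\gamma^{-2}\sum_{vw\in E}m_vm_w$. The right side of (E1) is convex in $\omega$, so Jensen's inequality gives
$$\sum_{vw\in E}m_vm_w\ge\gamma^2\Big[\Big(1-\frac1\ell\Big)\frac d2\bar\omega^2N-\ell^2\bar\omega N-\ell\sqrt N\Big]=\frac{b^2}2u\ell-\Big(\frac{b^2}2+b\Big)u-o(N).$$
Since $b\le1$, the claim follows. ∎

## Appendix C: Counting Independent Sets

**Proof of Lemma 5.1.** Let $\alpha=\lfloor\beta u\rfloor/N$, and let $\mu_0$ be the Bernoulli law with mean $\alpha$. An independent set of density $\alpha$ has edge law $\nu_0=Q\cdot(\mu_0\otimes\mu_0)$, where
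$$Q(a,a')=1-\frac{(a-\alpha)(a'-\alpha)}{(1-\alpha)^2},\qquad a,a'\in\{0,1\}.$$
Put $\kappa=\mathrm{KL}(\nu_0\,\|\,\mu_0\otimes\mu_0)$ and $\varphi=H(\alpha)-d\kappa/2$. By Lemma A.2, $\log\mathbb EZ=N\varphi+O(\log N)$. Relative entropy is at most the $\chi^2$-divergence, so $\kappa\le\alpha^2/(1-\alpha)^2$. Together with $H(\alpha)\ge\alpha\log(1/\alpha)$, this gives the first claim.

Now consider a pair of such sets whose intersection has density $\rho\le\alpha$. Let $\mu$ and $\nu$ be its node and edge laws, with colors in $\{0,1\}^2$. The projection of $\nu$ to either set is $\nu_0$. The variational formula for relative entropy gives
$$\mathrm{KL}(\nu\,\|\,\mu\otimes\mu)\ge\mathbb E_\nu\log(Q\otimes Q)-\log\mathbb E_{\mu\otimes\mu}(Q\otimes Q)=2\kappa-\log\Big(1+\frac{(\rho-\alpha^2)^2}{(1-\alpha)^4}\Big).$$
So the exponent of the pair in Lemma A.2 is at most
$$2\varphi-\mathrm{KL}(\mu\,\|\,\mu_0\otimes\mu_0)+\frac d2\cdot\frac{(\rho-\alpha^2)^2}{(1-\alpha)^4}.\tag{8}$$

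Write the relative entropy in (8) as a sum of nonnegative terms $y\log(y/y_0)-y+y_0$, and keep only the term of the color $(1,1)$. With $t=\rho/\alpha^2\le1/\alpha$, this term is $\alpha^2(t\log t-t+1)$. The ratio
$$\frac{t\log t-t+1}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$
decreases in $t$, and at $t=1/\alpha$ it is at least $\alpha(\log(1/\alpha)-1)$. Hence
$$\mathrm{KL}(\mu\,\|\,\mu_0\otimes\mu_0)\ge(\rho-\alpha^2)^2\,\frac{\log(1/\alpha)-1}{\alpha}=(\rho-\alpha^2)^2\,\frac{(1-o_d(1))\,d}{\beta}.$$

Since $\beta<2$, the expression (8) is at most $2\varphi$ for large $d$. There are $N^{O(1)}$ possible laws $\nu$, so $\mathbb EZ^2\le N^{O(1)}(\mathbb EZ)^2$. The Paley–Zygmund inequality gives the second claim. ∎

**Proof of Proposition 4.3.** We isolate one solution by random thinning, as in Valiant and Vazirani (1986). Let $Z_\eta$ count the sets of size $\lfloor\beta u\rfloor$ that span at most $\eta N$ edges. The exponent in Lemma A.2 is continuous in $\nu$, so we can fix $\eta>0$ with $\mathbb EZ_\eta\le e^{\theta N/4}\mathbb EZ$ for large $N$.

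Put $M=e^{\theta N/2}\mathbb EZ$. By Lemma 5.1 and Markov's inequality, with probability at least $N^{-O(1)}$ we have both $Z\ge\mathbb EZ/2$ and $Z_\eta\le M$.

Form a list by keeping each set of size $\lfloor\beta u\rfloor$ independently with probability $1/(2M)$. For a configuration as above, consider the event that exactly one of the $Z_\eta$ sets is kept, and that this set is independent. Its probability is at least
$$\frac Z{2M}\Big(1-\frac1{2M}\Big)^M\ge\frac18e^{-\theta N/2}.$$
By averaging, for large $N$ there is a fixed list for which this event has $\mathbb P$-probability at least $e^{-\theta N}$.

Let $e_1\le e_2$ be the two smallest values of $e(S)$ over the list, with $e_2=\infty$ if the list has one member. Let $S_1$ attain $e_1$, and define
$$F(G)=\min\Big\{1,\frac{e_2-e_1}{\eta N}\Big\}\,\mathbf 1_{S_1}.$$
On the event above, $F(G)$ is the indicator of an independent set of the required size.

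A switching changes every $e(S)$ by at most $2$, and so it changes the gap $e_2-e_1$ by at most $4$. If it changes $S_1$, then the gap is at most $4$ both before and after. In either case, $F$ changes by at most $8/\eta$ in the norm $\|\cdot\|_1$. ∎
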